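# Logarithmic Time Bayesian Inference with $r^{2w}n$ Processors

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a Bayesian network with $n$ variables of range at most $r$, triangulated with maximum clique size $w$. Pennock's logarithmic time inference algorithm uses $r^{3w}n$ processors. Fast matrix multiplication lowers the exponent $3$ to about $9/4$. This paper lowers it to $2$, without fast matrix multiplication. A randomized CREW PRAM with $r^{2w}n$ processors computes every posterior marginal to relative error $\varepsilon$ in time $(w\log r)^{O(1)}\log(n/\varepsilon)$. The tables and the evidence are arbitrary. If additive error in the joint probabilities suffices, then $r^wn$ processors achieve polylogarithmic time.

## 1 INTRODUCTION

Serial inference in a clique tree passes vectors with up to $r^w$ entries, and takes about $r^wn$ operations. Logarithmic time algorithms compose the linear maps between these vectors, and so must multiply matrices. This is how Pennock (1998) obtains time $O(w\log n)$ with $r^{3w}n$ processors, for a constant number of evidence variables. Substituting fast matrix multiplication gives $r^{(\omega+o(1))w}n$ processors, where $\omega\le 9/4$ (OpenAI 2026). That substitution would reach the exponent $2$ only if $\omega=2$.

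I reach it by another route. Say that $\tilde x$ is *within factor* $K$ of $x\ge0$ if $x/K\le\tilde x\le Kx$. In particular, zeros must be exact. Throughout, $0<\varepsilon,\eta\le1/2$.

**Theorem 1.** *Given a Bayesian network with its clique tree, and any evidence $E$, a randomized CREW PRAM with $r^{2w}n$ processors computes $\Pr(E)$, and all posteriors $\Pr(A_j=a\mid E)$ if $\Pr(E)>0$, within factor $1+\varepsilon$. It succeeds with probability at least $1-\varepsilon$ and runs in time*
$$(w\log r)^{O(1)}\log(n/\varepsilon).$$

**Theorem 2.** *With $r^wn$ processors, $\Pr(E)$ and all $\Pr(A_j=a,E)$ can be computed to additive error $\varepsilon$, with probability at least $1-\varepsilon$, in time $(w\log r+\log n)^{O(1)}\log(1/\varepsilon)$.*

Theorem 1 permits zeros in the tables, any number of observations, and arbitrarily improbable evidence. It saves a factor exponential in $w$ over the earlier worst-case bounds. In exchange, it is randomized, its time has a polynomial in $w\log r$ in place of $w$, and it returns a requested number of significant digits rather than an exact answer.

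The saving comes from the fact that the matrices being multiplied are dense but arise from a sparse graph. Searching random trees in this graph finds the dominant terms of each matrix entry. That gives the product up to a polynomial factor, and an iterative solver then restores full precision.

Section 2 fixes notation. The algorithm is then built in stages: Markov chains (Section 3), chains whose answer is roughly known (Section 4), arbitrary chains (Section 5), and arbitrary networks (Section 6). Section 7 discusses related work, and Section 8 lists open questions.

## 2 BAYESIAN NETWORKS AND LAYERED GRAPHS

A Bayesian network defines the distribution $\prod_{j=1}^n\Pr(A_j\mid\mathbf{pa}(A_j))$. As in Pennock's analysis, the cost of triangulation is not counted. The input includes a clique tree with $O(n)$ cliques of size at most $w$, and assigns each variable to a clique containing it and its parents. The cliques containing any one variable form a subtree. After rooting the tree and duplicating cliques, each clique has at most two children. Assume $r\ge2$, and put $N=r^w$.

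Let $\varphi_C$ be the product of the conditional probability tables (CPTs) and evidence indicators of the variables assigned to $C$. The usual messages (Shafer and Shenoy 1990) satisfy
$$\mu_{C\to C'}=\sum_{C\setminus C'}\varphi_C\prod_{B\sim C,\ B\ne C'}\mu_{B\to C},\qquad \Pr(C,E)=\varphi_C\prod_{B\sim C}\mu_{B\to C}.\tag{1}$$

A *layered graph* has vertex layers $V_0,\dots,V_T$ and nonnegative arc weights $W(u,v)$. Every arc leads from a layer to the next. The *size* $m$ counts vertices, arcs and layers, and the *width* is $\max_t|V_t|$. The *path sum* $G(u,v)$ is the total weight of all paths from $u$ to $v$, where weights multiply along a path. Thus $G=(I-W)^{-1}$, and
$$G(u,v)G(v,y)\le G(u,y).\tag{2}$$

*Rescaling* by a positive vector $f$ replaces $W(u,v)$ by $W(u,v)f(v)/f(u)$. It therefore replaces $G(u,v)$ by $G(u,v)f(v)/f(u)$. If $Wf\le f$, the rescaled matrix is substochastic: its row sums are at most one.

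A *run* is a path $C_0,\dots,C_{T+1}$ in the clique tree. Either end may be a *dummy*, an empty clique that sends the message $1$. The *side messages* of the run are those entering $C_1,\dots,C_T$ from off the path.

Once its side messages are known, a run defines a layered graph. Layer $V_t$ consists of the configurations of $C_t\cap C_{t+1}$. For $1\le t\le T$, each configuration of $C_t$ restricts to a vertex of $V_{t-1}$ and a vertex of $V_t$. Add to the weight of the arc between them the value of $\varphi_{C_t}$ times the side messages into $C_t$. The graph has size $O(NT)$ and width at most $N$, and (1) gives
$$\mu_{C_{t+1}\to C_t}(u)=\sum_{y\in V_T}G(u,y)\,\mu_{C_{T+1}\to C_T}(y),\qquad u\in V_t.\tag{3}$$

Real arithmetic, comparisons, and uniform draws from $[0,1]$ have unit cost. *Work* is the total number of operations, and $\tilde O$ hides powers of $\log m$ only. Work $X$ and time $Y$ give time $\tilde O(X/p+Y)$ on $p$ processors (Brent 1974). I use standard parallel sorting, prefix sums and Euler tours (JáJá 1992). Euler tours also split a rooted tree into *heavy paths*, by linking each node to its child with the largest subtree. In a tree of size $k$, a path from the root meets $O(\log k)$ heavy paths (Sleator and Tarjan 1983).

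## 3 AN EXAMPLE: MARKOV CHAINS

For stochastic matrices, a product can be replaced by a sample. This section shows how to remove the resulting noise.

**Lemma 3.** *Let $W$ be substochastic and $b$ any real vector. With probability at least $1-\eta$, one can find $x$ with $\|x-Gb\|_\infty\le\eta\|b\|_\infty$, using work $\tilde O(m\log(1/\eta))$ and time $\tilde O(\log(1/\eta))$.*

*Proof.* Pad so that $T=2^L$ with $L\ge1$. Add to each layer a vertex, with $b=0$, that collects the missing probability and passes it to the next added vertex. The block $P_s$ from $V_s$ to $V_{s+1}$ is now stochastic. Write $P_{s,t}=P_s\cdots P_{t-1}$, and let $x_s$ denote the part of a vector $x$ on $V_s$.

*One pass.* Put $k=5L$. For each dyadic interval $J=[s,t]\subseteq[0,T]$, define a stochastic matrix $Q_J$. If $t=s+1$, let $Q_J=P_s$ and $\Gamma_J=0$. Otherwise $J$ has halves $J',J''$. Let each row of $Q_J$ be the empirical distribution of $k$ independent draws from that row of $Q_{J'}Q_{J''}$, and set $\Gamma_J=Q_J-Q_{J'}Q_{J''}$. A draw takes two random steps, so the product is never formed. By induction, $\mathbb EQ_J=P_{s,t}$.

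Define $x=Zb$ by $x_T=b_T$ and
$$x_s=b_s+P_sx_{s+1}+\rho_s,\qquad \rho_s=\sum_{J=[s,t]}\Gamma_Jx_t.\tag{4}$$
To evaluate this in parallel, compute $c_{[s,s+1]}=b_s$ and $c_J=c_{J'}+Q_{J'}c_{J''}$. Induction on the length of $J=[s,t]$ gives
$$x_s=c_J+Q_Jx_t+\sum_{[s,t']\text{ dyadic},\ t'>t}\Gamma_{[s,t']}x_{t'}.$$
The induction uses the fact that $J''$ is the longest dyadic interval with its left endpoint, so its own sum is empty.

For each $s<T$, use the longest $J$ starting at $s$. Then $x_s=c_J+Q_Jx_t$, where $t=T$ or $t$ is divisible by a higher power of two than $s$. Hence $L+1$ rounds determine $x$. The pass takes work $\tilde O(m)$ and time $\tilde O(1)$.

*The residual.* Let $R=I-(I-W)Z$, so that $Rb=-\rho$. Reveal the rows of the matrices $Q_J$ one at a time, ordering intervals by decreasing left endpoint and then by increasing length. Before row $u$ of $Q_{[s,t]}$ is revealed, both halves and $x_t$ are known. The numbers $(\Gamma_Jx_t)(u)$ are therefore martingale differences. In particular, for any fixed $b$,
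$$\mathbb E[\rho(u)\rho(v)]=0\quad\text{for }u\ne v.\tag{5}$$

For the analysis only, put $\pi(v)=\sum_uG(u,v)\in[1,m]$ and $\|y\|^2=\sum_v\pi(v)y(v)^2$. Since $\pi W\le\pi$, Jensen's inequality gives, for $y$ on $V_t$,
$$\|P_{s,t}y\|^2\le\sum_{u\in V_s}\pi(u)(P_{s,t}y^2)(u)\le\|y\|^2.\tag{6}$$

Suppose $b$ is supported on one layer $V_\tau$. Then $x_\tau=b_\tau$, and $x$ vanishes on later layers. Write
$$a_s=\mathbb E\|x_s\|^2,\qquad d_s=\mathbb E\|\rho_s\|^2,\qquad \sigma_J=\mathbb E\|\Gamma_Jx_t\|^2.$$
By orthogonality, $D=\mathbb E\|Rb\|^2$ equals both $\sum_sd_s$ and $\sum_J\sigma_J$. For $s\le t\le\tau$, equation (4) gives $x_s=P_{s,t}x_t+\sum_{s\le i<t}P_{s,i}\rho_i$. These terms are orthogonal in expectation, so
$$a_s\le\mathbb E\|P_{s,t}x_t\|^2+\sum_{s\le i<t}d_i.\tag{7}$$

Let $J=[s,t]$ have length at least two, and put $B=Q_{J'}Q_{J''}$. The conditional variance of $(\Gamma_Jx_t)(u)$ is $[(Bx_t^2)(u)-(Bx_t)(u)^2]/k$. The matrix $B$ is independent of $x_t$ and has mean $P_{s,t}$. For $t\le\tau$, Jensen's inequality, (6) and (7) yield
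$$k\sigma_J\le a_t-\mathbb E\|P_{s,t}x_t\|^2\le a_t-a_s+\sum_{s\le i<t}d_i.$$
For $t>\tau$, we have $\sigma_J=0$.

The intervals of one length with $t\le\tau$ tile some $[0,t']$. Their bounds telescope to at most $a_{t'}+\sum_{i<t'}d_i$, which is at most $\|b\|^2+D$ by (6) and (7). Summing over lengths gives $kD\le L(\|b\|^2+D)$, so
$$\mathbb E\|Rb\|^2\le\|b\|^2/4.\tag{8}$$

*Iteration.* Use independent passes, with $b^{(0)}=b$ and $b^{(i)}=R_ib^{(i-1)}$. Output $x=\sum_{i=1}^jZ_ib^{(i-1)}$. Then $Gb-x=Gb^{(j)}$.

If $b$ is a coordinate vector, every $b^{(i)}$ has pairwise orthogonal coordinates, by (5). Applying (8) to the coordinate vectors $e_u$ gives
$$\mathbb E\|b^{(i+1)}\|^2=\sum_u\mathbb E[b^{(i)}(u)^2]\;\mathbb E\|Re_u\|^2\le\tfrac14\mathbb E\|b^{(i)}\|^2.$$
By linearity, any $b$ satisfies $\mathbb E\|Gb-x\|_\infty\le m^32^{-j}\|b\|_\infty$. Take $j=\lceil\log_2(m^3/\eta^2)\rceil$ and apply Markov's inequality. ∎

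## 4 INFERENCE FROM A ROUGH ESTIMATE

The layered graph of a run need not be substochastic. This section finds a rescaling that makes it so, provided its path sums are bounded or roughly known.

### 4.1 BOUNDED PATH SUMS

**Lemma 4.** *Suppose every entry of $G$ is at most a given $K\ge1$, and let $z$ be a vertex. With probability at least $1-\eta$, one can compute $G(\cdot,z)$ to additive error $\eta$, using work $\tilde O(m\log(K/\eta))$ and time $\tilde O(\log(K/\eta))$.*

*Proof.* Put $M=2mK$. For $v\in V_t$, let $\beta_\ell(v)=M^{\lfloor(T-t)/\ell\rfloor}$. For $\ell=1,2,4,\dots$, we construct $f$ with
$$Wf\le f,\qquad \beta_\ell/2\le f\le M\beta_\ell.\tag{9}$$
The row sums of $W$ are at most $mK$, so $f=\beta_1$ works for $\ell=1$.

Given $f$ for $\ell$, put $\beta=\beta_{2\ell}$ and $h=G\beta$. Since $\beta$ does not increase along arcs, $\beta\le h\le mK\beta$. Also $h-Wh=\beta$. If $|\tilde h-h|\le\beta/M$, then
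$$\tilde h-W\tilde h\ge\beta-(1+mK)\beta/M\ge0,$$
and $\tilde h$ satisfies (9) for $2\ell$.

To find $\tilde h$, group the layers into blocks on which $\beta$ is constant. Fix a block, and let $U$ be its union with the next block, if any. For $u$ in the fixed block, the terms $G(u,v)\beta(v)$ with $v\notin U$ total at most $mK\beta(u)/M^2=\beta(u)/(2M)$.

Rescale the graph on $U$ by $f$, apply Lemma 3 to $b=\beta/f$, and multiply the result by $f$. This estimates the remaining terms. On $U$, the vector $\beta_\ell$ varies by a factor of at most $M^3$, so $f(u)\|b\|_\infty\le2M^4\beta(u)$. Calling Lemma 3 with parameter $\eta/(4M^5)$ thus adds error at most $\beta(u)/(2M)$. All blocks are handled in parallel, and their graphs have total size $O(m)$.

After $O(\log m)$ doublings, $\ell>T$ and $1/2\le f\le M$. Rescale the whole graph by $f$, apply Lemma 3 to $b=e_z$ with the same parameter, and undo the rescaling. The error is at most $\eta$. There are at most $3m$ calls, so the failure probability is also at most $\eta$. ∎

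### 4.2 POLISHING

**Lemma 5.** *Let $\hat g$ be within factor $K$ of $g=G(\cdot,z)$ at every vertex. With probability at least $1-\eta$, one can compute $g$ within factor $1+\eta$, at the cost stated in Lemma 4.*

*Proof.* Delete the vertices where $\hat g=0$. They cannot reach $z$, so the remaining path sums are unchanged. Rescale by $\hat g$. By (2), all new path sums are at most $K^2$, and those ending at $z$ are at least $K^{-2}$. Apply Lemma 4 with error $\eta/(2K^2)$ and undo the rescaling. ∎

I call this operation *polishing*.

## 5 INFERENCE IN CHAINS

The *table* of an interval $[s,t]$ lists $G(u,y)$ for every $y\in V_t$ and every $u$ in layers $s$ through $t$. Serial propagation from each $y$ computes the table of $[0,T]$ with $O(Nm)$ operations. The next result nearly matches that count in parallel.

**Proposition 6.** *Consider any layered graph of size $m$ and width at most $N$. With probability at least $1-\eta$, its table can be computed within factor $1+\eta$, using work $\tilde O(Nm\log(1/\eta))$ and time $\tilde O(\log(1/\eta))$.*

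Put $\lambda=1+1/(4m)$, so that $\lambda^{2T}<2$ and $\lambda^{4T}<3$. Sections 5.1 and 5.2 obtain the table within factor $\lambda$, with probability at least $1/2$. Section 5.3 completes the proof.

### 5.1 MERGING TWO TABLES

Split $[0,T]$ recursively in half. The tables of unit intervals are read from $W$. Consider an interval $J=[s,t]$, and suppose we have tables $\tilde G$ for its halves $[s,q]$ and $[q,t]$, both within factor $\lambda$.

For each $p\in V_q$, build $k=\Theta(\log m)$ independent random trees rooted at $p$. To build one, let every vertex $u$ in layers $s,\dots,q-1$ with $\tilde G(u,p)>0$ independently choose a parent $v$, with probability proportional to $W(u,v)\tilde G(v,p)$. Split each tree into heavy paths. These trees are shared by all targets $y\in V_t$.

Fix a target $y$. On the layers of $[s,q]$, define
$$f_p(u)=G(u,p)\,\tilde G(p,y),\qquad f_S=\sum_{p\in S}f_p.$$
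The vector $f_{V_q}$ is within factor $\lambda$ of $G(\cdot,y)$. A single value $\tilde f_p(u)=\tilde G(u,p)\tilde G(p,y)$ costs constant time, but we cannot afford all of them.

Order $V_q$ uniformly at random, and cut it into batches of sizes $1,2,4,\dots$. Let $S$ be the union of the batches already processed. We maintain $\tilde f_S$ within factor $2$ of $f_S$, starting from $\tilde f_\emptyset=0$.

For $p$ in the next batch $B$, say that a vertex $v$ *passes* if
$$\tilde f_p(v)>0\quad\text{and}\quad\tilde f_S(v)\le8\tilde f_p(v).$$
Say that $p$ *finds* $u$ if, in at least one of its trees, every vertex on the path from $u$ to $p$ passes. Form
$$\hat f(u)=\tilde f_S(u)+\sum_{p\in B:\ p\text{ finds }u}\tilde f_p(u).\tag{10}$$

Attach a new vertex $z$ after layer $q$, with an arc of weight $\tilde G(p,y)$ from each $p\in S\cup B$. The path sums to $z$ are exactly $f_{S\cup B}$. Set $\hat f(z)=1$ and polish $\hat f$ to obtain $\tilde f_{S\cup B}$.

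After the last batch, combine $\tilde f_{V_q}$ with column $y$ of the right table. This estimates $G(\cdot,y)$ within factor $4$ throughout $J$. Polishing restores factor $\lambda$, so errors do not accumulate across merges.

```
MERGE(J)
  INPUT:  tables of [s,q] and [q,t]
  OUTPUT: table of J = [s,t]

1. for each p in V_q in parallel, build k random trees
2. for each y in V_t in parallel
3.    order V_q at random; S ← ∅
4.    for each batch B
5.       for each p in B in parallel, list the vertices p finds
6.       compute (10) and polish it; S ← S ∪ B
7.    append column y of the right table and polish on J
```

Table 1: Merging the Tables of Adjacent Intervals.

### 5.2 ACCURACY AND COST

Because $\tilde f_p$ and $\tilde f_S$ are within factor $2$ of their true values, a vertex with $f_p(v)>0$ satisfies
$$f_S(v)\le2f_p(v)\ \Longrightarrow\ v\text{ passes}\ \Longrightarrow\ f_S(v)\le32f_p(v).\tag{11}$$

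*Dominant terms are found.* Condition on the two input tables and the random orders. Suppose that $p\in B$ and $f_p(u)>f_S(u)$. Let $X=\{v:f_S(v)>2f_p(v)\}$. This set does not depend on the trees. For $v\in X$, let $G_X(u,v)$ be the total weight of the paths from $u$ to $v$ that meet $X$ only at $v$. Of the total weight of paths from $u$ to $p$, the fraction that meets $X$ is
$$\frac{\sum_{v\in X}G_X(u,v)f_p(v)}{f_p(u)}\le\frac{\sum_{v\in X}G_X(u,v)f_S(v)}{2f_p(u)}\le\frac{f_S(u)}{2f_p(u)}<\frac12.$$
The middle inequality splits the paths from $u$ to $S$ at their first visit to $X$.

With exact tables, the parent probabilities would be $W(u,v)G(v,p)/G(u,p)$. Their product telescopes, so each path to $p$ would be chosen in proportion to its weight. The actual probability of each path is at least $\lambda^{-2T}>1/2$ times this ideal value. Each tree therefore gives $u$ a path avoiding $X$ with probability at least $1/4$. By (11), $p$ then finds $u$.

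Take a union bound over all merges and all $y,p,u$. With a suitable constant in $k$, all the required paths exist with probability at least $9/10$.

On this event, every term omitted from (10) has $f_p(u)\le f_S(u)$. Hence $\hat f$ is within factor $2(m+1)$ of $f_{S\cup B}$, including where the latter is zero. This verifies the hypothesis of Lemma 5. There are polynomially many polishing calls. Give each a sufficiently small inverse polynomial parameter, so that all succeed with probability at least $9/10$.

*Few terms are examined.* Fix a vertex $v$ and a position in $B$, and let $p$ occupy that position. By (11), $v$ can pass only if $f_p(v)$ is positive and at least $1/33$ of $f_{S\cup\{p\}}(v)$. At most $33$ members of $S\cup\{p\}$ have this property, and $p$ is a uniformly random member of that set. Since $|B|\le|S|+1$, the expected number of $p\in B$ with this property is at most $33$.

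To search one tree, start at the top of the root's heavy path. Test consecutive groups of $1,2,4,\dots$ vertices in parallel, until a vertex fails or the path ends. Then search, in parallel, all heavy paths hanging from the passing prefix. This takes time $\tilde O(1)$. The work is $\tilde O(1)$ for the root, for each vertex found, and for each arc entering a vertex found. Sorting removes duplicates and collects the sums (10).

Let $m_J$ be the size of the graph on $J$. For one target, a batch costs expected work $\tilde O(m_J)$, including polishing. Building all trees costs $\tilde O(Nm_J)$. A merge therefore costs expected work $\tilde O(Nm_J)$ and time $\tilde O(1)$.

The sizes $m_J$ sum to $O(m)$ on each of the $O(\log m)$ levels. So the expected work up to the first failure is $\tilde O(Nm)$. Abandon the attempt if it exceeds ten times this bound, exceeds the time bound, or meets an undefined operation. By Markov's inequality and the two estimates above, an attempt succeeds with probability at least $1/2$.

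### 5.3 CERTIFYING AND REFINING THE TABLE

For each $y\in V_T$, let $x$ be the computed column, set to its exact values on $V_T$, and let $g=G(\cdot,y)$. Test that $x\ge0$, and that $(Wx)(u)$ is within factor $\lambda^2$ of $x(u)$ for all $u\notin V_T$. A successful attempt passes all these tests. Thus one of $\lceil\log_2(2/\eta)\rceil$ independent attempts passes, except with probability $\eta/2$.

For any table that passes, backward induction shows that $x$ is within factor $\lambda^{2(T-t)}$ of $g$ on $V_t$. Put $f=\lambda^{2(T-t)}x$ on $V_t$. Then
$$Wf\le f,\qquad g\le f\le3g,\qquad f(y)=1.$$
Rescale the support of $f$ by $f$. The result is substochastic, and its path sums to $y$ lie in $[1/3,1]$. Lemma 3, with $b=e_y$ and parameter $\eta/(6m)$, now gives $g$ within factor $1+\eta$. A union bound over $y$ proves Proposition 6. ∎

## 6 INFERENCE IN ARBITRARY NETWORKS

### 6.1 RELATIVE ERROR

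We use Proposition 6 to shrink the clique tree by a factor of $N$. After that, ordinary cubic matrix multiplication is affordable.

Let the tree have $n'=O(n)$ cliques. Call a clique *small* if its subtree has at most $N$ cliques, and *large* otherwise. Split each maximal small subtree into heavy paths. The large cliques form a tree with at most $n'/N$ leaves, so at most $n'/N$ of them have two large children. Call these *branching*. Cut the other large cliques into $O(n'/N)$ vertical *segments*, each with at most $N$ cliques. Euler tours and prefix sums do all this in $O(\log n)$ time.

The messages are computed in four phases.

1. **Upward in small subtrees.** Process the heavy paths from the bottom up, in $O(\log N)$ stages. List a path from top to leaf as $C_1,\dots,C_T$. Let $C_0$ be the parent of its top, or a dummy if there is none, and let $C_{T+1}$ be a dummy. The side messages come from earlier stages. Apply Proposition 6 and (3).

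2. **Segments.** The side messages of each segment are now known. Apply Proposition 6 in both directions. By (3), the tables express all messages along the segment as linear functions of those entering its ends.

3. **Contraction.** Segments and branching cliques form a tree with $O(n'/N)$ nodes. A node's upward message is constant, linear, or bilinear in its children's messages. Once one argument of a bilinear node is known, the node becomes a matrix of dimension at most $N$. Parallel tree contraction evaluates all nodes in $O(\log n)$ rounds, with $O(1)$ matrix operations per node per round (Miller and Reif 1985; Abrahamson et al. 1989). Each downward message is then a known linear function of the preceding one, so pointer jumping finds them in $O(\log n)$ more rounds. The tables from phase 2 supply the messages inside segments.

4. **Downward in small subtrees.** Process the heavy paths from the top down. List each from its leaf up to and including the parent of its top, if any, and put dummies at both ends. Its side messages are already known. Apply Proposition 6 and (3).

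Finally, use (1), sum, and normalize.

*Proof of Theorem 1.* Use $\eta=\varepsilon/(8n')$ in Proposition 6. There are at most $2n'$ calls, so all succeed with probability at least $1-\varepsilon$.

I claim that a message whose sending side contains $j$ cliques is computed within factor $(1+\eta)^j$. Phase 3 is exact, and gives the same values as serial evaluation with the computed tables. Thus each message is obtained from (1) or (3), with at most one new factor $1+\eta$. Both expressions are multilinear, with nonnegative coefficients, in the incoming messages. Those messages come from disjoint parts of the tree, which together contain at most $j-1$ cliques. The claim follows by induction.

Joint probabilities are therefore within factor $(1+\eta)^{n'}$. Posteriors are within factor $(1+\eta)^{2n'}\le1+\varepsilon$.

Each run has $T\le N+1$ and size $O(NT)=O(N^2)$. Give it $\Theta(N^2T)$ processors of its own. Proposition 6 then takes time $(\log N)^{O(1)}\log(n/\varepsilon)$, and there are $O(\log N)$ stages. In phase 3, give each node $N^3$ processors, so that a round takes $O(\log N)$ time. Every phase uses $O(N^2n)$ processors. Since $N=r^w$, the theorem follows. ∎

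### 6.2 ADDITIVE ERROR

For additive error the tables are unnecessary, because the path sums of a Bayesian network are already bounded.

*Proof of Theorem 2.* Treat every clique as small, and perform phases 1 and 4 in $O(\log n)$ stages. Every run now ends in a dummy, so only one column of $G$ is needed.

With exact side messages, every entry of $G$ is at most $1$. To see this, take $u\in V_s$ and $v\in V_t$ with $s<t$. Then $G(u,v)$ sums the product of the potentials of $C_{s+1},\dots,C_t$ and their side branches, over configurations that agree with $u$ and $v$. A summed variable occurs in no clique outside this part of the tree, so its own CPT is one of the factors. Bound all other factors by $1$, and sum out the variables in reverse topological order. The result is at most $1$. In particular, all messages are at most $1$.

Apply Lemma 4 with $K=1$, and replace each output $x$ by $\max(0,x-\eta)$. By induction, computed messages are nonnegative underestimates. The computed weights thus satisfy $W'\le W$, and their path sums satisfy $G'\le G\le1$. So Lemma 4 remains applicable.

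If the side messages have error at most $\delta$, the entries of $W-W'$ sum to $O(Nn\delta)$. Since $G-G'=G(W-W')G'$, the new messages have error $O(Nn\delta)+2\eta$. Taking $\eta=\varepsilon(Nn)^{-c\log(2n)}$, for a large constant $c$, makes both the final error in (1) and the failure probability at most $\varepsilon$. The runs of each stage have total size $O(Nn)$, which gives the stated cost. ∎

If $\Pr(E)\ge p_0$, using error $\varepsilon p_0/4$ gives the posteriors to additive error $\varepsilon$. Thus $r^wn$ processors suffice for polylogarithmic time whenever $\log(1/p_0)$ and $\log(1/\varepsilon)$ are polylogarithmic.

## 7 RELATED WORK

Pennock (1998) combines pointer jumping with tree contraction, and phase 3 follows that approach. Hassan, Särkkä, and García-Fernández (2021) use a parallel scan for hidden Markov models. Both multiply dense matrices. Pennock also gives sharper bounds in terms of the maximum separator size. These can beat Theorem 1 when separators are much smaller than cliques. The comparison in Section 1 concerns the worst case as $w$ grows.

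Pruned searches from randomly ordered sources go back to Cohen (1997). The closest precedent for Section 5 is *Parallel Exact All-Pairs Shortest Paths* (arXiv:2612.47483), which extends known distances by searching precomputed shortest-path trees. A distance is witnessed by one path, whereas a path sum may be spread over exponentially many. The random trees, the first-visit estimate, and polishing address that difference.

Lemma 3 borrows corrections on dyadic intervals from Chen, Hoza, Lyu, Tal, and Wu (2023), and unbiased sampled elimination from Kyng and Sachdeva (2016) and Cohen et al. (2018). Lemma 4 adapts the idea of Ahmadinejad, Jambulapati, Saberi, and Sidford (2019) of using one rescaling to compute the next. Ghadiri, Nguyen, and Yang (2025) and Farfan, Ghadiri, and Yang (2025) use rough predictions of magnitudes to obtain entrywise accuracy in serial solvers.

## 8 CONCLUSION AND FUTURE WORK

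Inference to any fixed or inverse polynomial relative error takes time logarithmic in $n$ and polynomial in $w\log r$ with $r^{2w}n$ processors, under arbitrary evidence. For additive error, the work falls to the serial bound $r^wn$, up to polylogarithmic factors.

I do not know whether exact inference admits the exponent $2$, or whether relative error admits a smaller one. The powers of $w\log r$ have not been optimized. The analysis also assumes unit-cost arithmetic, and a study of rounding errors would be needed before an implementation.
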